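# Stationary points in finite element control of the degenerate *p*-Laplace equation: a sharp regularization threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear finite elements on quasi-uniform meshes for a box-constrained tracking problem with bounded target, governed by the *p*-Laplace equation with $p>2$. The degeneracy is regularized at gradient size $\varepsilon=h^\gamma$. For $0<\gamma<1/(p-2)$, every sequence of solutions of the discrete optimality system has a subsequence converging to a solution of the optimality system of the unregularized problem. This is proved on convex polygons if both control bounds are nonzero, and on smooth planar domains if both are positive or both negative. It extends to three dimensions under a regularity property of *p*-harmonic functions announced in recent preprints. Nothing is assumed about the critical set of the state. The exponent is sharp. For $\gamma\ge1/(p-2)$, and for $\varepsilon=0$, we construct data with positive bounds and meshes on an annulus such that a control with a descent direction is a strict local minimizer of all sufficiently fine discrete problems.

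**Keywords:** *p*-Laplacian, optimal control, finite elements, discrete adjoint, spurious local minimizers

**MSC 2020:** 49K20, 49M25, 65N30, 35J92

## 1 Introduction

Let $p>2$, $\alpha>0$, $u_d\in L^\infty(\Omega)$, and real numbers $q_a<q_b$ be given. We are concerned with the problem

$$\text{Minimize}\quad J(q,u):=\frac12\|u-u_d\|_2^2+\frac\alpha2\|q\|_2^2\tag{1.1a}$$

subject to the state equation

$$-\operatorname{div}S(\nabla u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad S(\xi):=|\xi|^{p-2}\xi,\tag{1.1b}$$

and the bounds

$$q_a\le q\le q_b\quad\text{a.e. in }\Omega.\tag{1.1c}$$

In the discrete problem, $S$ is replaced by

$$S_\varepsilon(\xi):=(\varepsilon^m+|\xi|^m)^{\frac{p-2}{m}}\xi\tag{1.2}$$

with a fixed $m>0$. The usual choice is $m=2$, while $m=p-2$ adds the artificial diffusion $-\varepsilon^{p-2}\Delta u$. The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded. Except in Proposition 8.2, we work in one of two settings:

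- **(A)** $\Omega$ is a convex polygon or polyhedron, and $q_aq_b\neq0$.
- **(B)** $\partial\Omega$ is smooth, and $q_aq_b>0$.

Hirn and Wollner [11] proved that global minimizers of the finite element problem accumulate at global minimizers of the continuous one, and they estimated the error in the optimal value. For fixed $\varepsilon>0$, they also derived a discrete optimality system and extracted weak limits of the discrete adjoints. They did not identify these limits, and they asked whether the continuous problem has an analogous optimality system [11, Section 7.5]. Casas and Fernández [3, 4] obtained necessary conditions for degenerate and singular quasilinear equations by following minimizers of regularized problems. For multipliers in semilinear problems with singular linearization, see [18].

Problem (1.1) is not convex, so an algorithm can in general only be expected to deliver a solution of the discrete optimality system. Results on global minimizers do not tell whether such a solution approximates anything meaningful. We show that the answer depends on how $\varepsilon$ is coupled to the mesh size $h$. Let $\varepsilon=h^\gamma$, and let the meshes be quasi-uniform.

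- If $0<\gamma<1/(p-2)$, discrete stationary points and their adjoints accumulate at stationary points of (1.1) and their adjoints (Theorem 7.2). For $d=3$, this uses Assumption 2.1 on $p$-harmonic functions. For $d=2$, that assumption is a classical theorem.
- If $\gamma\ge1/(p-2)$, or if $\varepsilon=0$, this fails in setting (B) with $d=2$. On suitably placed meshes, even strict discrete local minimizers can converge to a control at which the cost has a negative directional derivative (Theorem 8.1).

For artificial diffusion of size $h^\sigma$, the threshold is thus $\sigma=1$ for every $p>2$. The first result also yields an optimality system at every local minimizer of (1.1), which answers the question from [11] in our settings (Corollary 7.3). The condition $q_aq_b\ne0$ cannot be dropped (Proposition 8.2). We do not know whether the exponent is also sharp within setting (A).

The closest phenomenon known to us is that of Giles and Ulbrich [9] for conservation laws, where discrete adjoints converge if a shock is smeared over a growing number of cells. Here the role of the shock is played by the set $\{\nabla u=0\}$. A layer of elements on which the discrete gradient vanishes acts in the adjoint equation as a resistance of order $h/\varepsilon^{p-2}$. Unless this tends to zero, the limit of the discrete adjoints can jump across the layer.

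For convergence, we have to show that nothing substantially worse than one such layer can occur. We first prove a discrete version of the $C^{p'}$ estimate of [1], using compactness down to the mesh scale in the spirit of [2] and the variable radii of [15]. We then combine it with an argument of Damascelli and Sciunzi [6] to bound the size of the discrete critical set where the control is away from zero. That bound involves the variation of the control, which the projection formula controls by the adjoint energy.

Section 2 collects notation and known results. Sections 3–5 introduce the continuous and discrete optimality systems. Section 6 treats the discrete state near its critical set. Convergence is proved in Section 7, and the counterexamples are given in Section 8.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_r$ and $\|\cdot\|_{1,r}$ for the norms of $L^r(\Omega)$ and $W^{1,r}(\Omega)$. The integral of a product over $\Omega$ is $(\cdot,\cdot)$, and $\langle f\rangle_E$ is the mean of $f$ over $E$. Constants hidden in $\lesssim$ and $\sim$ are independent of $h$ and $\varepsilon$. Cubes are closed and may have any orientation. We set

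$$p':=\frac p{p-1},\qquad \nu:=\frac1{p-1},\qquad \theta:=\frac{p-2}{p-1}.$$

The set of measurable functions satisfying (1.1c) is $\mathcal Q_{\rm ad}$, and $P$ is the projection of $\mathbb R$ onto $[q_a,q_b]$. Since the equations are odd, we assume $q_a>0$ whenever $q_aq_b>0$.

### 2.2 Properties of the nonlinear operator

The matrix $DS_\varepsilon(\xi)$ is symmetric and jointly continuous in $(\varepsilon,\xi)\in[0,\infty)\times\mathbb R^d$. Its eigenvalues are comparable to $(\varepsilon+|\xi|)^{p-2}$. We have $S_{\lambda\varepsilon}(\lambda\xi)=\lambda^{p-1}S_\varepsilon(\xi)$ for $\lambda>0$ and, by [11, Lemma 7.2.2],

$$(S_\varepsilon(\xi+\zeta)-S_\varepsilon(\xi))\cdot\zeta\sim|S_\varepsilon(\xi+\zeta)-S_\varepsilon(\xi)|\,|\zeta|\sim(\varepsilon+|\xi|+|\zeta|)^{p-2}|\zeta|^2.\tag{2.1}$$

### 2.3 Regularity

For $\varepsilon\in[0,1]$ and $q\in\mathcal Q_{\rm ad}$, let $u^\varepsilon(q)\in W^{1,p}_0(\Omega)$ solve $-\operatorname{div}S_\varepsilon(\nabla u)=q$, and put $u(q):=u^0(q)$. Comparison with solutions of one variable gives $\|u^\varepsilon(q)\|_\infty\lesssim1$. We use the following known facts.

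- **(R1)** Bounded solutions with bounded right-hand side are locally $C^1$, and their gradients are locally bounded in terms of these two bounds [16].
- **(R2)** If $\Omega$ is convex or smooth, then $\|S_\varepsilon(\nabla u^\varepsilon(q))\|_{1,2}\lesssim1$ [5].
- **(R3)** If $\partial\Omega$ is smooth, then $u^\varepsilon(q)$ is bounded in some $C^{1,\beta_0}(\overline\Omega)$, uniformly in $\varepsilon$ and $q$ [14]. If also $q_a>0$, then $\nabla u(q)\ne0$ on $\partial\Omega$ [17].

**Assumption 2.1.** There is $\beta>1/(p-1)$ such that every $p$-harmonic function on an open subset of $\mathbb R^d$ is locally $C^{1,\beta}$.

For $d=2$, this is a theorem of Iwaniec and Manfredi [12]. For $d=3$, the preprints [13, 20] give proofs of the $C^{p'}$ conjecture, and [21] derives the strict inequality for $\beta$ from that conjecture. As these are not yet published, we keep the property as a hypothesis when $d=3$. It enters only through Lemma 6.1.

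## 3 Optimal control problem

With $j(q):=J(q,u(q))$, problem (1.1) reads

$$\text{Minimize } j(q)\quad\text{over } q\in\mathcal Q_{\rm ad}.\tag{P}$$

Weak convergence of admissible controls implies strong convergence of the states in $W^{1,p}$, and (P) has a global minimizer [11, Section 7.3]. Local minimality always refers to the $L^2$ norm.

For $u=u(q)$, set

$$K:=\{x\in\Omega:\nabla u(x)=0\},\qquad\omega:=|\nabla u|^{p-2},\qquad|z|_u^2:=\int_{\Omega\setminus K}\omega|\nabla z|^2\,dx.$$

The functions $z\in L^1(\Omega)\cap H^1_{\rm loc}(\Omega\setminus K)$ with $|z|_u<\infty$ form a Banach space with norm $\|z\|_1+|z|_u$. We denote by $H(u)$ the closure of $C_c^\infty(\Omega)$ in this space. It contains $W^{1,p}_0(\Omega)$. Smooth functions need not be dense in weighted spaces [19], and membership in $H(u)$ supplies the transmission condition across $K$. Mazur's lemma gives

$$z_n\in H(u),\quad z_n\to z\text{ in }L^1(\Omega),\quad\sup_n|z_n|_u<\infty\quad\Longrightarrow\quad z\in H(u).\tag{3.1}$$

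**Definition 3.1.** A control $q\in\mathcal Q_{\rm ad}$ with state $u$ is *stationary* if there is $z\in H(u)$ with

$$\int_{\Omega\setminus K}DS(\nabla u)\nabla z\cdot\nabla\varphi\,dx=(u-u_d,\varphi)\quad\forall\varphi\in H(u),\tag{3.2a}$$

$$q=P(-z/\alpha).\tag{3.2b}$$

For bounds of equal sign, this means exactly that there is no descent direction.

**Proposition 3.2.** *Let $q_aq_b>0$. For every $q\in\mathcal Q_{\rm ad}$, equation (3.2a) has a unique solution $z\in H(u)$, and*

$$\lim_{t\downarrow0}\frac{j(q+t(\tilde q-q))-j(q)}t=(z+\alpha q,\tilde q-q)\qquad\forall\tilde q\in\mathcal Q_{\rm ad}.$$

*Proof.* Testing (1.1b) with $|\varphi|$ gives $q_a\|\varphi\|_1\le\|\nabla u\|_p^{p/2}|\varphi|_u$, first on $W_0^{1,p}(\Omega)$ and then on $H(u)$. Hence $H(u)$ is a Hilbert space under $|\cdot|_u$, and the Lax–Milgram lemma applies.

Let $g:=\tilde q-q$ and $w:=u(q+tg)-u$. By (2.1),

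$$|w|_u^2+\|\nabla w\|_p^p\lesssim t(g,w)\lesssim t|w|_u.$$

Thus $\|w\|_1+|w|_u\lesssim t$ and $\|\nabla w\|_p^p\lesssim t^2$. Interpolation between $L^1$ and $L^p$ gives $\|w\|_2^2\lesssim t^{p'}=o(t)$. For each $\eta>0$, continuity and homogeneity of $DS$ yield

$$|S(\nabla u+\nabla w)-S(\nabla u)-DS(\nabla u)\nabla w|\le\eta\,\omega|\nabla w|+C_\eta|\nabla w|^{p-1}.$$

Since $2/p'>1$, the left-hand side is $o(t)$ in $L^1$. Consequently, $(DS(\nabla u)\nabla w,\nabla\varphi)=t(g,\varphi)+o(t)$ for each $\varphi\in C_c^\infty(\Omega)$. Testing (3.2a) with $w$, we obtain

$$(u-u_d,w)=t(g,z)+o(t)+O(t|z-\varphi|_u).$$

The claim follows because $|z-\varphi|_u$ can be made arbitrarily small. □

## 4 Finite element discretization

Let $\mathbb T_h$ be a conforming simplicial mesh of $\Omega_h\subset\Omega$, with $h\le1/e$. Every element has diameter at most $h$ and contains a ball of radius $\kappa_0h$, where $\kappa_0>0$ is fixed. In (A), we take $\Omega_h=\Omega$. In (B), we require $\operatorname{dist}(x,\partial\Omega)\lesssim h$ on $\Omega\setminus\Omega_h$.

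The space $\mathcal V_h$ consists of the continuous piecewise affine functions that vanish on $\partial\Omega_h$, extended by zero. Nodal interpolation is denoted by $I_h$. The discrete state $u_h=u_h(q)\in\mathcal V_h$ is the unique solution of

$$(S_\varepsilon(\nabla u_h),\nabla\varphi_h)=(q,\varphi_h)\qquad\forall\varphi_h\in\mathcal V_h.\tag{4.1}$$

We treat both control discretizations of [11]. For variational discretization, $\Pi_h$ is the identity. For piecewise constant controls, $\Pi_h$ takes elementwise means on $\Omega_h$ and is the identity elsewhere. The discrete problem is

$$\text{Minimize } j_h(q):=J(q,u_h(q))\quad\text{over }q\in\Pi_h\mathcal Q_{\rm ad}.\tag{P$_h$}$$

**Lemma 4.1.** *For $\varepsilon\in[0,1]$ and $q\in\mathcal Q_{\rm ad}$, we have*

$$\|\nabla(u^\varepsilon(q)-u_h)\|_p^p\lesssim h,\qquad\|u_h\|_{1,p}+\|u_h\|_\infty\lesssim1.$$

*Proof.* Let $v:=u^\varepsilon(q)$ and $F(\xi):=(\varepsilon+|\xi|)^{(p-2)/2}\xi$. The quantity $|F(\xi+\zeta)-F(\xi)|^2$ is comparable to those in (2.1). Therefore

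$$|\xi-\zeta|^p\lesssim|F(\xi)-F(\zeta)|^2\lesssim|S_\varepsilon(\xi)-S_\varepsilon(\zeta)|^{p'}.$$

By [7], see also [11, (7.41a), (7.42)], $u_h$ minimizes $\|F(\nabla v)-F(\nabla\,\cdot)\|_2$ over $\mathcal V_h$ up to a constant factor. Moreover, the Scott–Zhang interpolant $v_h$ satisfies

$$\int_T|F(\nabla v)-F(\nabla v_h)|^2\lesssim\inf_{\xi\in\mathbb R^d}\int_{N_T}|F(\nabla v)-F(\xi)|^2,$$

where $N_T$ is the patch around $T$. By Poincaré's inequality and (R2), these terms sum to $O(h^{p'})$. This proves the first estimate in (A).

In (B), we set the values of $v_h$ at the boundary nodes to zero. By (R3), $\nabla v_h$ is then bounded on the elements touching $\partial\Omega_h$. These elements and $\Omega\setminus\Omega_h$ have measure $O(h)$, so they contribute $O(h)$.

The $W^{1,p}$ bound follows by testing (4.1) with $u_h$. Finally, $W^{1,p}_0\subset L^{dp}$ for $d\le3$, so

$$\max_T|u_h|\lesssim\langle|u_h|\rangle_T\lesssim\|v\|_\infty+h^{-1/p}\|u_h-v\|_{dp}\lesssim1.\qquad\square$$

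## 5 Discrete optimality system

Problem (P$_h$) has a global minimizer. For $\varepsilon>0$, the implicit function theorem shows that every local minimizer $q_h$ solves the system

$$u_h=u_h(q_h),\tag{5.1a}$$

$$(DS_\varepsilon(\nabla u_h)\nabla z_h,\nabla\varphi_h)=(u_h-u_d,\varphi_h)\quad\forall\varphi_h\in\mathcal V_h,\tag{5.1b}$$

$$q_h=P(-\Pi_hz_h/\alpha)\tag{5.1c}$$

with some $z_h\in\mathcal V_h$; cf. [11, Lemma 7.5.2]. For any solution of (5.1), we write

$$y_h:=-z_h/\alpha,\qquad f_h:=P(y_h),\qquad\omega_h:=(\varepsilon+|\nabla u_h|)^{p-2},\qquad\mu_h:=\omega_h|\nabla y_h|^2\,dx.$$

The two control discretizations can be handled together because

$$\int_T|q_h-c|\le3\int_T|f_h-c|\qquad\forall T\in\mathbb T_h,\ c\in\mathbb R.\tag{5.2}$$

For variational discretization, $q_h=f_h$. Otherwise, $q_h|_T$ is the value of $f_h$ at the centroid of $T$. As $P$ is monotone and $y_h$ is affine, $|f_h-c|\ge|q_h-c|$ on the part of $T$ lying in some half-space through the centroid. This part has measure at least $|T|/3$ [10].

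**Lemma 5.1.** *If $h\le\varepsilon^{p-2}\le1$, every solution of (5.1) satisfies $\|y_h\|_1+\mu_h(\Omega)\lesssim1$.*

*Proof.* Testing (5.1b) with $z_h$ and using Lemma 4.1 gives $\mu_h(\Omega)\lesssim\|y_h\|_1$. It therefore suffices to show $\|y_h\|_1\lesssim1+\mu_h(\Omega)^{1/2}$. If $\varphi_h\in\mathcal V_h$ and $|\nabla\varphi_h|\lesssim|\nabla y_h|$, then (4.1) and the Cauchy–Schwarz inequality give $(q_h,\varphi_h)\lesssim\mu_h(\Omega)^{1/2}$.

For $q_a>0$, we take $\varphi_h=I_h|y_h|\ge|y_h|$. For $q_a<0<q_b$, we take $\varphi_h=y_h$ and use

$$(q_h,y_h)=(P(\Pi_hy_h),\Pi_hy_h)\ge c\|\Pi_hy_h\|_1-C,$$

together with $\|y_h-\Pi_hy_h\|_1\lesssim h\varepsilon^{(2-p)/2}\mu_h(\Omega)^{1/2}$. □

## 6 FE approximation near the critical set

In this section, Assumption 2.1 holds and $\varepsilon=h^\gamma$ with any $\gamma>0$. We put

$$\delta_h:=h+(\varepsilon|\log h|)^{p-1}.$$

In (A), let $\Omega^*$ be the union of $\Omega$ and its relatively open $(d-1)$-dimensional faces. In (B), let $\Omega^*:=\Omega$.

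### 6.1 A discrete $C^{p'}$ estimate

For $E>0$ and an affine function $\ell$, we call $u_h$ *$(E,\ell)$-flat* in $B_R(x_0)$ if

$$\big\langle w^2+t^{p-2}|w|^p\big\rangle_{B_1}\le1,\quad\text{where}\quad w:=\frac{(u_h-\ell)(x_0+R\,\cdot)}{RE},\quad t:=\frac E{\varepsilon+|\nabla\ell|+E}.\tag{6.1}$$

Flatness is preserved when $E$ is increased.

**Lemma 6.1.** *There is $\Lambda\ge2$, depending only on $p,m,d,\kappa_0$ and a bound for $\|q\|_\infty$, with the following property. Let $u_h$ be continuous and piecewise affine on a mesh covering $B_R(x_0)$. Let it satisfy (4.1) for all finite element functions supported in this ball, and let it be $(E,\ell)$-flat there, with*

$$R\ge\Lambda h,\qquad E\ge\Lambda(R^\nu+\varepsilon).$$

*Then $u_h$ is $(\lambda^\nu E,\ell')$-flat in $B_{\lambda R}(x_0)$ for some $\lambda\in[1/\Lambda,1/2]$ and some affine $\ell'$ with $|\nabla\ell'-\nabla\ell|\le\Lambda E$.*

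*Proof.* Suppose there is a counterexample for each $\Lambda=n$. We suppress the index $n$. The function $w$ from (6.1) is piecewise affine on a mesh of size $k=h/R\to0$. With $M:=\varepsilon+|\nabla\ell|+E$, it satisfies

$$\int G(\nabla w)\cdot\nabla\varphi_k=\int g\varphi_k,\qquad G(\zeta):=\frac{S_\varepsilon(\nabla\ell+E\zeta)-S_\varepsilon(\nabla\ell)}{EM^{p-2}},\tag{6.2}$$

for discrete $\varphi_k$ supported in $B_1$, where $\|g\|_\infty\lesssim R/E^{p-1}\to0$. Put $\psi(s):=(1-t+ts)^{p-2}s^2$. Then

$$G(\zeta)\cdot\zeta\sim|G(\zeta)||\zeta|\sim\psi(|\zeta|),\qquad1+\psi(s)\sim1+s^2+t^{p-2}s^p.$$

*Step 1: Energy bound.* Take $\eta\in C_c^\infty(B_{7/8};[0,1])$ with $\eta=1$ on $B_{3/4}$. Let $\eta_T:=\max_T\eta$ and $b_T:=\max_T|w|$. The nodal values of $(\eta^p-\eta_T^p)w$ on $T$ are $O(k\eta_T^{p-1}b_T)$. Hence

$$|\nabla I_k(\eta^pw)-\eta_T^p\nabla w|\lesssim\eta_T^{p-1}b_T\quad\text{on }T.$$

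For $\delta\in(0,1)$, distinguishing whether $b\le\delta\eta_Ts$ or not gives

$$\eta_T^{p-1}\frac{\psi(s)}sb\le\delta\eta_T^p\psi(s)+\delta^{1-p}\psi(b).$$

We test (6.2) with $I_k(\eta^pw)$ and absorb the first of these terms. Since $|T|b_T^r\lesssim\int_T|w|^r$ for $r=2,p$, flatness yields

$$\int_{B_{3/4}}\big(|\nabla w|^2+t^{p-2}|\nabla w|^p\big)\lesssim1.\tag{6.3}$$

Along a subsequence, $w\to w_\infty$ weakly in $H^1(B_{3/4})$ and strongly in $L^2(B_{3/4})$, $t\to t_\infty$, and $\nabla\ell/M\to\xi$. As $\varepsilon/M\to0$, we have $|\xi|=1-t_\infty$. Furthermore, $G$ converges locally uniformly to

$$G_\infty(\zeta):=\int_0^1DS(\xi+\tau t_\infty\zeta)\zeta\,d\tau.$$

*Step 2: The case $t_\infty=0$.* By (6.3), the integrals of $|G(\nabla w)|$ and $|\nabla w|$ over $B_{3/4}\cap\{|\nabla w|>N\}$ are $O(1/N)$. Thus $G(\nabla w)-DS(\xi)\nabla w\to0$ in $L^1(B_{3/4})$. Testing (6.2) with interpolants of smooth functions gives $\operatorname{div}(DS(\xi)\nabla w_\infty)=0$, so $w_\infty$ is smooth. In addition, $t^{(p-2)/p}w$ is bounded in $W^{1,p}(B_{3/4})$ and tends to zero in $L^2$. Hence

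$$t^{p-2}\int_{B_{3/4}}|w|^p\to0.\tag{6.4}$$

*Step 3: The case $t_\infty>0$.* Now $w\to w_\infty$ weakly in $W^{1,p}$ and strongly in $L^p$ on $B_{3/4}$. We may assume $G(\nabla w)\rightharpoonup X$ in $L^{p'}$, and then $\operatorname{div}X=0$. For $0\le\chi\in C_c^\infty(B_{3/4})$, elementwise interpolation gives $\|\nabla(\chi w-I_k(\chi w))\|_p\lesssim k$. Testing with $I_k(\chi w)$ therefore shows

$$\int\chi\,G(\nabla w)\cdot\nabla w\to-\int w_\infty X\cdot\nabla\chi=\int\chi\,X\cdot\nabla w_\infty.$$

Monotonicity of $G$ implies $(X-G_\infty(\zeta))\cdot(\nabla w_\infty-\zeta)\ge0$ a.e. for all $\zeta\in\mathbb R^d$. Hence $X=G_\infty(\nabla w_\infty)$, which means that $\xi\cdot x+t_\infty w_\infty$ is $p$-harmonic.

*Step 4: Conclusion.* In both cases, $w_\infty$ is $C^{1,\beta}$ near $0$ with $\beta>\nu$. Let $\ell_\infty$ be its affine Taylor polynomial at $0$. Choose $\lambda\in(0,1/2]$ with $|w_\infty-\ell_\infty|\le\frac12\lambda^{1+\nu}$ on $B_\lambda$, and set

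$$\ell':=\ell+RE\,\ell_\infty((\cdot-x_0)/R).$$

Consider (6.1) for $(\lambda^\nu E,\ell')$ in $B_{\lambda R}(x_0)$. The first term has upper limit at most $1/4$. If $t_\infty>0$, the second has upper limit at most $2^{-p}$. If $t_\infty=0$, the new value of $t$ is eventually at most $2t$, and the second term tends to zero by (6.4). This is a contradiction for large $n$. □

**Theorem 6.2.** *For each compact $D\subset\Omega^*$ there is $L$ such that, for small $h$ and all $q\in\mathcal Q_{\rm ad}$,*

$$|\nabla u_h(x)|\le L,\qquad|\nabla u_h(x)-\nabla u_h(x')|\le L(|x-x'|+\delta_h)^\nu\qquad\text{for a.e. }x,x'\in D.\tag{6.5}$$

*If admissible controls $q_h$ converge weakly to $q$, then $u_h(q_h)\to u(q)$ in $W^{1,p}(\Omega)$, and the gradients converge in $L^\infty(D)$.*

*Proof.* Choose $R_0$ so that each $B_{R_0}(x)$, $x\in D$, either lies in $\Omega_h$ or, in (A), meets exactly one face. In the latter case, reflect the mesh across this face and extend $u_h$ and $q$ oddly. Splitting test functions into even and odd parts shows that (4.1) holds in the whole ball.

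Put $E(R):=C_0(R^\nu+\varepsilon)$. By Lemma 4.1, $u_h$ is $(E(R_0),0)$-flat in $B_{R_0}(x)$ if $C_0\ge\Lambda$ is large. Since $\lambda^\nu E(R)\le E(\lambda R)$, Lemma 6.1 can be iterated. We obtain radii with $R_{i+1}/R_i\in[1/\Lambda,1/2]$ and affine functions $\ell_i$ such that $u_h$ is $(E(R_i),\ell_i)$-flat in $B_{R_i}(x)$ and

$$|\nabla\ell_{i+1}-\nabla\ell_i|\le\Lambda E(R_i).$$

After $O(|\log h|)$ steps, we reach a radius $R_n\in[h,\Lambda h)$. An inverse estimate on the element containing $x$ gives $|\nabla u_h(x)-\nabla\ell_n|\lesssim E(R_n)$. By summation,

$$|\nabla u_h(x)-\nabla\ell_i|\lesssim R_i^\nu+\varepsilon|\log h|.\tag{6.6}$$

For $i=0$, this is the first bound in (6.5).

For the second, we may assume $\rho:=2|x-x'|+h\le R_0$. Choose a radius in $[\rho,\Lambda\rho]$ from each of the two sequences belonging to $x$ and $x'$. Both associated affine functions approximate $u_h$ on $B_{\rho/2}(x)\cap\Omega$ within $C\rho E(\rho)$ in quadratic mean. Their gradients thus differ by at most $CE(\rho)$, and (6.6) completes the proof of (6.5).

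By (6.5) and the Arzelà–Ascoli argument, the gradients converge locally uniformly along subsequences. Testing (4.1) with $I_h\varphi$ identifies the limit as $u(q)$. Convergence in $W^{1,p}$ follows from weak convergence and

$$\|\nabla u_h\|_p^p\le(q_h,u_h)\to\|\nabla u(q)\|_p^p.\qquad\square$$

### 6.2 The size of the discrete critical set

The next lemma adapts the argument of [6]. We give the proof because the dependence of the constant matters.

**Lemma 6.3.** *Let $v\in C^{1,\nu}([0,1]^d)$ satisfy $[\nabla v]_{C^{0,\nu}}\le L$ and $-\operatorname{div}S(\nabla v)=c$ with a constant $|c|\ge a>0$. Then*

$$|\{|\nabla v|\le\lambda^\nu\}|\le C(p,d,L,a)\,\lambda|\log\lambda|\qquad\text{for }0<\lambda<1/2.$$

*Proof.* We first consider a solution on the double $2Q$ of a unit cube $Q$, with $|\nabla v|\lesssim1$. Let $\zeta\in C_c^\infty(\operatorname{int}2Q)$ equal $1$ on $Q$, and define $K$ and $\omega$ from $v$. Outside $K$, the function $v$ is smooth and $v_i:=\partial_iv$ solves $\operatorname{div}(DS(\nabla v)\nabla v_i)=0$.

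We test with $\zeta^2\operatorname{sgn}(v_i)(|v_i|-\delta)_+$, whose support avoids $K$. Absorbing and letting $\delta\to0$ gives $\int_{2Q\setminus K}\zeta^2\omega|\nabla^2v|^2\lesssim1$. Next, we replace $(|v_i|-\delta)_+$ by its minimum with $2\tau$. This gives

$$\int_{\{|v_i|<2\tau\}\setminus K}\zeta^2\omega|\nabla v_i|^2\lesssim\tau\int_{2Q\setminus K}|\zeta|\,\omega|\nabla v_i|\lesssim\tau.$$

On $Z:=\{\tau<|\nabla v|<2\tau\}$, we conclude that $\int_Z\zeta^2\omega^2|\nabla^2v|^2\lesssim\tau^{p-1}$.

Let $\chi:=\chi_0(|\nabla v|/\tau)$, where $\chi_0\ge0$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. Testing the equation for $v$ with $\chi^2\zeta^2$ yields

$$a\int\chi^2\zeta^2\lesssim\tau^{p-1}+\int_Z\chi\zeta^2\omega|\nabla^2v|.$$

By Young's inequality,

$$|Q\cap\{|\nabla v|\le\tau\}|\lesssim\tau^{p-1}.\tag{6.7}$$

Now take a dyadic Whitney decomposition of $(0,1)^d$. If a cube of side $r\ge\lambda$ meets $\{|\nabla v|\le\lambda^\nu\}$, then $|\nabla v|\lesssim r^\nu$ on its double. The scaling $r^{-p'}v(x_0+r\,\cdot)$ preserves the equation. By (6.7), the intersection therefore has measure $O(\lambda r^{d-1})$. There are $O(r^{1-d})$ cubes of each side $r$, and those with $r<\lambda$ have total volume $O(\lambda)$. Summation proves the claim. □

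Discrete solutions on a general mesh cannot be differentiated as in this proof. We instead apply the lemma at every scale above $\delta_h$.

**Theorem 6.4.** *Let $D\subset\Omega^*$ be compact, $a>0$, and $\sigma\in(0,1)$. For a solution of (5.1), put $\Phi:=(|f_h|-a)_+^2$. For small $h$, all cubes $Q\subset D$ of side $r\le1$, and all $\delta\ge\delta_h$,*

$$\int_{Q\cap\{|\nabla u_h|\le\delta^\nu\}}\Phi\le C\Big(\frac\delta r\Big)^\sigma\int_Q(\Phi+r|\nabla\Phi|),\tag{6.8}$$

*with $C$ independent of $h$, $Q$, $\delta$, and the solution.*

*Proof.* The two signs of $f_h$ can be treated separately, so let $\Phi=(f_h-a)_+^2$. Call a cube $Q'\subset D$ of side $r'$ *critical* if $|\nabla u_h|\le(r')^\nu$ on a subset of positive measure. We divide cubes into $n^d$ equal children. The parent of a critical child is critical.

*Step 1.* We claim that there are $n\ge2$ and $\eta\in(0,1)$ with the following property. If $Q'$ is critical and

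$$\delta_h\le\eta r',\qquad\big\langle|\Phi-\langle\Phi\rangle_{Q'}|\big\rangle_{Q'}<\eta\langle\Phi\rangle_{Q'},\tag{6.9}$$

then its critical children have total volume at most $n^{-\sigma}|Q'|$.

Since $\sigma<1$, we can fix $n$ so large that all functions in Lemma 6.3, with $L$ from (6.5), satisfy

$$|\{|\nabla v|\le(2+Ld^{\nu/2})n^{-\nu}\}|\le n^{-\sigma}.\tag{6.10}$$

Suppose the claim fails along a sequence $\eta\to0$. Map $Q'$ onto the unit cube, divide $u_h$ by $(r')^{p'}$, and subtract its mean. The rescaled mesh size $h/r'$ and regularization parameter $\varepsilon/(r')^\nu$ tend to zero. By criticality and (6.5), a subsequence of the rescaled gradients converges uniformly to some $\nabla v$ with $[\nabla v]_{C^{0,\nu}}\le L$.

By (6.9), the rescaled quotient $\Phi/\langle\Phi\rangle_{Q'}$ tends to $1$ in $L^1$. Where $\Phi>0$, we have $f_h=a+\sqrt\Phi$. Hence a subsequence of the bounded rescaled functions $f_h$ tends in $L^1$ to a constant $c\ge a$. By (5.2), so does $q_h$.

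Thus $v$ satisfies the hypotheses of Lemma 6.3. The rescaled critical children eventually lie in the set in (6.10), a contradiction.

*Step 2.* Let $Q'$ be critical with $\delta_h\le\eta r'$, and let $U$ be the union of its critical children. Then

$$\int_U\Phi\le n^{-\sigma}\int_{Q'}\Phi+\frac1\eta\int_{Q'}|\Phi-\langle\Phi\rangle_{Q'}|.$$

This follows from Step 1 if (6.9) holds. Otherwise, the last term alone is at least $\int_{Q'}\Phi$.

Let $r_k:=rn^{-k}$, and let $M_k$ be the integral of $\Phi$ over the critical descendants of $Q$ of side $r_k$. As long as $\delta_h\le\eta r_k$, Poincaré's inequality gives

$$M_{k+1}\le n^{-\sigma}M_k+Cr_k\int_Q|\nabla\Phi|.$$

Since $\sigma<1$, it follows that $M_k\lesssim n^{-k\sigma}\int_Q(\Phi+r|\nabla\Phi|)$.

If $\delta>\eta r$, then (6.8) is trivial. Otherwise, take the largest $k$ with $\delta\le\eta r_k$. The left-hand side of (6.8) is at most $M_k$, and $n^{-k}\lesssim\delta/r$. □

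## 7 Convergence of discrete stationary points

The restriction on $\gamma$ allows us to turn (6.8) into an unweighted bound for the gradient of the adjoint.

**Lemma 7.1.** *Let Assumption 2.1 hold, let $\varepsilon=h^\gamma$ with $0<\gamma<1/(p-2)$, and let $0<2a\le\min\{|q_a|,|q_b|\}$. Let $D\subset\Omega^*$ be compact and $Q\subset D$ a cube of side $r\le1$. For $h\le h_0(r)$, every solution of (5.1) satisfies*

$$r^{1-d}\int_{Q\cap\{|y_h|>2a\}}|\nabla y_h|\le C(e+e^2)^{1/2},\qquad e:=r^{2-d-\theta}\mu_h(Q),\tag{7.1}$$

*where $C$ is independent of $h$, $Q$, and the solution.*

*Proof.* Choose $\sigma$ with $\max\{\theta,\gamma(p-2)\}<\sigma<1$. Then $\delta_h^\sigma\varepsilon^{2-p}\to0$. Let $\Phi$ be as in Theorem 6.4, and put $X:=\int_Q\Phi/\omega_h$.

We split $Q$ dyadically according to the size of $|\nabla u_h|^{p-1}$ between $\delta_h$ and $r$. Where this quantity exceeds $\delta$, we have $\omega_h\ge\delta^\theta$. Where it is at most $\delta_h$, we use $\omega_h\ge\varepsilon^{p-2}$. As $\sigma>\theta$, summing (6.8) gives

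$$X\lesssim\big(r^{-\theta}+r^{-\sigma}\delta_h^\sigma\varepsilon^{2-p}\big)\int_Q(\Phi+r|\nabla\Phi|).$$

For $h\le h_0(r)$, the first factor is at most $2r^{-\theta}$. Moreover, $\Phi\lesssim1$ and $|\nabla\Phi|\le2\sqrt\Phi\,|\nabla y_h|$. Hence

$$X\lesssim r^{d-\theta}+r^{1-\theta}X^{1/2}\mu_h(Q)^{1/2},$$

which implies $X\lesssim r^{d-\theta}(1+e)$. On $\{|y_h|>2a\}$, we have $\Phi\ge a^2$. The integral in (7.1) is therefore at most $a^{-1}X^{1/2}\mu_h(Q)^{1/2}$. □

**Theorem 7.2 (Convergence of stationary points).** *Let $p>2$ and $u_d\in L^\infty(\Omega)$, let (A) or (B) hold, and let the meshes be as in Section 4. If $d=3$, let Assumption 2.1 hold. Suppose that*

$$\varepsilon=h^\gamma,\qquad0<\gamma<\frac1{p-2}.$$

*Then every sequence of solutions of (5.1) with $h\to0$ has a subsequence along which*

$$q_h\to q\ \text{ in }L^2(\Omega),\qquad u_h\to u=u(q)\ \text{ in }W^{1,p}(\Omega),\qquad z_h\to z\ \text{ in }L^1_{\rm loc}(\Omega).$$

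*The limit $z$ belongs to $H(u)$ and satisfies (3.2). In particular, $q$ is stationary for (P).*

*Proof.* For $a$ as in Lemma 7.1 and $b\in(0,\infty]$, let

$$\Theta_{a,b}(s):=\operatorname{sgn}(s)\min\{(|s|-2a)_+,b\}.$$

*Step 1: Compactness.* By Lemmas 5.1 and 7.1, $\Theta_{a,\infty}(y_h)$ is bounded in $W^{1,1}(Q)$ for each small cube $Q\subset\Omega$. It differs from $y_h$ by at most $2a$, and $a$ is arbitrarily small. Hence a subsequence of $y_h$ converges in $L^1_{\rm loc}(\Omega)$ and a.e. to some $y$. By Fatou's lemma, $y\in L^1(\Omega)$. Put $z:=-\alpha y$.

We have $f_h\to q:=P(y)$ in $L^2(\Omega)$. Applying (5.2) with $c=\langle f_h\rangle_T$ shows that $q_h\to q$ as well. This proves (3.2b). By Theorem 6.2, the states converge, and their gradients converge uniformly on compact subsets of $\Omega^*$. We may also assume that $\mu_h$ converges weakly-$*$ to a finite measure $\mu$ on $\overline\Omega$.

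*Step 2: The adjoint equation.* Locally in $\Omega\setminus K$, the weights $\omega_h$ are bounded below. There $z_h\rightharpoonup z$ in $H^1$, and $|z|_u<\infty$ by lower semicontinuity.

Test (5.1b) with $I_h\varphi$, where $\varphi\in C_c^\infty(\Omega)$. The integral over $\{|\nabla u|\ge\tau\}$ converges for each $\tau>0$. By the Cauchy–Schwarz inequality and Lemma 5.1, the rest is $O((\tau+o(1))^{(p-2)/2})$. Letting $\tau\to0$ gives (3.2a) for smooth $\varphi$, and by density for all $\varphi\in H(u)$.

It remains to prove $z\in H(u)$. By (3.1), it suffices to show that $w:=\Theta_{a,b}(y)$ belongs to $H(u)$ for fixed $a$ and $b<\infty$. Note that $w_h:=\Theta_{a,b}(y_h)\to w$ in $L^1(\Omega)$.

*Step 3: A Poincaré inequality across $K$.* Let $D\subset\Omega^*$ be compact. We claim that all cubes $Q\subset D$ of side $r\le1$ satisfy

$$\big(\max_Q\omega\big)\,\big\langle|w-\langle w\rangle_Q|\big\rangle_Q^2\le Cr^{2-d}\mu(Q),\tag{7.2}$$

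with $C$ independent of $Q$. If a face of $Q$ lies in $\partial\Omega$, the same holds with $\langle w\rangle_Q$ replaced by $0$.

Indeed, $\nabla u\in C^{0,\nu}(D)$ by (6.5). Hence either $\min_Q|\nabla u|\ge\frac12\max_Q|\nabla u|>0$, or $\max_Q\omega\lesssim r^\theta$.

In the first case, $\omega_h\gtrsim\max_Q\omega$ on $Q$ for small $h$. The ordinary Poincaré inequality then gives (7.2) for $w_h$ and $\mu_h$. In the second case, the $L^1$ Poincaré inequality, (7.1), and $|w_h|\le b$ give

$$\big\langle|w_h-\langle w_h\rangle_Q|\big\rangle_Q^2\lesssim\min\{e+e^2,1\}\lesssim e,$$

which is again (7.2) for $w_h$ and $\mu_h$. At the boundary, we use Friedrichs' inequality instead, since $w_h$ vanishes on a face of $Q$. As $Q$ is closed, $\limsup\mu_h(Q)\le\mu(Q)$, and the claim follows.

*Step 4: Smooth approximation.* Let $w_r$ be the mollification of $w$ with a standard kernel supported in the cube of side $r$ centered at $0$. Let $\zeta$ be a smooth function supported near a point of $\Omega$. On its support, (7.2) gives

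$$\omega(x)|\nabla w_r(x)|^2\lesssim r^{-d}\mu(B_{Cr}(x)).\tag{7.3}$$

The integral of the right-hand side is bounded independently of $r$. Since $|w_r|\le b$, the seminorms $|\zeta w_r|_u$ are bounded. By (3.1), $\zeta w\in H(u)$.

If $\zeta$ is supported near a point of an open face, we use cubes parallel to that face. We also multiply by a cutoff that vanishes within distance $r$ of the face, equals $1$ beyond distance $2r$, and has gradient $O(1/r)$. In the transition layer, this produces the additional term $r^{-2}\omega|w_r|^2$. It obeys the bound in (7.3), by the boundary form of (7.2) on a cube of side $3r$.

A partition of unity now shows that $\zeta w\in H(u)$ for every smooth $\zeta$ with $\operatorname{supp}\zeta\cap\overline\Omega\subset\Omega^*$.

*Step 5: The remaining boundary in (A).* Comparison with solutions of one variable gives $|u|\lesssim\operatorname{dist}(\cdot,\partial\Omega)$ on the convex domain. Applying (R1) to $u(x+\rho\,\cdot)/\rho$ with $\rho=\operatorname{dist}(x,\partial\Omega)$ shows that $\omega$ is bounded.

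The set $\overline\Omega\setminus\Omega^*$ consists of finitely many points or segments and has codimension two. So there are smooth cutoffs $\zeta_r$ that vanish near it, tend to $1$ in $\Omega$, and satisfy $\|\nabla\zeta_r\|_2\lesssim1$. Applying (3.1) to $\zeta_rw$ gives $w\in H(u)$.

*Step 6: The boundary in (B).* By (R3), $u^\varepsilon(q_h)\to u$ in $C^1(\overline\Omega)$, and $|\nabla u|\ge3c>0$ in a collar $N\subset\Omega$ of $\partial\Omega$. By Lemma 4.1, the set $N_h:=N\cap\{|\nabla u_h|<c\}$ has measure $O(h)$. Therefore

$$\int_{N_h}|\nabla w_h|\lesssim(h\varepsilon^{2-p})^{1/2}\to0,$$

whereas $\nabla w_h$ is bounded in $L^2(N\setminus N_h)$. It follows that the extension of $w$ by zero is $H^1$ in a neighborhood of $\partial\Omega$.

For a suitable $\zeta\in C_c^\infty(\Omega)$, we thus have $(1-\zeta)w\in H_0^1(\Omega)$. This space lies in $H(u)$ because $\omega$ is bounded. Together with Step 4, this gives $w\in H(u)$. □

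**Corollary 7.3 (Optimality system).** *Let (A) or (B) hold, together with Assumption 2.1 if $d=3$. Then every local minimizer $\bar q$ of (P) is stationary.*

*Proof.* Suppose first that $\bar q$ is the unique global minimizer. Apply Theorem 7.2 to global minimizers $q_h$ of (P$_h$). Since $j_h(q_h)\le j_h(\Pi_h\bar q)\to j(\bar q)$, the stationary limit is $\bar q$.

In general, put $\bar u:=u(\bar q)$, and let $q_M$ be any global minimizer of $j(q)+\frac M2\|u(q)-\bar u\|_2^2$. As $M\to\infty$, comparison with $\bar q$ gives $u(q_M)\to\bar u$ in $L^2$ and $\limsup\|q_M\|_2\le\|\bar q\|_2$. The state determines the control, so $q_M\to\bar q$ weakly, and hence strongly. For large $M$, local minimality forces $u(q_M)=\bar u$, that is, $q_M=\bar q$.

Up to a factor and an additive constant, the penalized problem is (P) with target $(u_d+M\bar u)/(1+M)$ and parameter $\alpha/(1+M)$. The first case provides an adjoint for it. Multiplying this adjoint by $1+M$ gives (3.2). □

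**Remark 7.4.** The required perturbation of the operator can be small. The choice $m=p-1$, $\varepsilon=h^{1/(p-1)}$ is covered by Theorem 7.2. By concavity of $s\mapsto s^\theta$, it satisfies $|S_\varepsilon(\xi)-S(\xi)|\le h$ for all $\xi$.

## 8 Spurious local minimizers

We now show that the range of $\gamma$ in Theorem 7.2 cannot be enlarged. The following example belongs to setting (B). It covers $\varepsilon=h^\gamma$ for all $\gamma\ge1/(p-2)$, as well as $\varepsilon=0$.

**Theorem 8.1 (Sharpness).** *Let $p>2$, $\alpha>0$, $\Omega=\{x\in\mathbb R^2:1<|x|<2\}$, and $q_a=1<q_b$. Let $\varepsilon=\varepsilon(h)\ge0$ be such that $\kappa:=\lim_{h\to0}2\varepsilon^{p-2}/h$ exists and is finite. Then there are a radial $u_d\in C^1(\overline\Omega)$ and meshes as in Section 4 with the following properties.*

1. *For all small $h$ and both control discretizations, $q\equiv1$ solves (5.1) and is a strict local minimizer of (P$_h$).*
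2. *At $q\equiv1$, the functional $j$ has a negative derivative in an admissible direction. In particular, this control is not stationary.*

*Proof. Step 1: The continuous state.* We also write $S$ and $S_\varepsilon$ for the corresponding scalar functions. The state $u=u(1)$ is radial. With $s=|x|$, it satisfies $S(u')=(s_*^2-s^2)/(2s)$, where $s_*\in(1,2)$ is the zero of the strictly increasing function

$$\Psi(\tau):=\int_1^2S^{-1}\Big(\frac{\tau^2-s^2}{2s}\Big)\,ds.$$

The coefficient $A:=S'(u')$ is comparable to $|s-s_*|^\theta$. Since $\theta<1$, the function

$$\rho(s):=\int_1^s\frac{dr}{rA(r)}$$

is finite and continuous. Put $\rho_*:=\rho(s_*)$, $\rho_2:=\rho(2)$, and $B:=4\alpha\rho_2/\rho_*$.

*Step 2: The target and a descent direction.* Choose $\zeta\ge0$ on $[0,\rho_2]$, smooth on each side of $\rho_*$, that vanishes on $[0,\rho_*/2]$ and near $\rho_2$. We require that $\zeta$ jumps by $-B$ at $\rho_*$, and that it is affine with slope $-\kappa s_*B$ on both sides near $\rho_*$. Its piecewise derivative $\zeta'$ is then smooth on $[0,\rho_2]$. Define

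$$u_d:=u+\frac{\zeta''(\rho)\rho'}s,\qquad z:=\zeta(\rho)+B\Big(\mathbf 1_{\{s>s_*\}}-\frac\rho{\rho_2}\Big).$$

The function $z$ is continuous, vanishes on $\partial\Omega$, and satisfies $sAz'=\zeta'(\rho)-B/\rho_2$. Hence it solves (3.2a).

Moreover, $z=Z\circ\rho$ with a Lipschitz function $Z$. Replace $\rho$ by the primitive of $\min\{\rho',n\}$, normalized to have the same endpoint values. This gives Lipschitz approximations to which (3.1) applies, so $z\in H(u)$.

On the ring $\{\rho_*/3<\rho<\rho_*/2\}$, we have $z+\alpha\le-\alpha/3$. By Proposition 3.2, raising the control on this ring is a descent direction. This proves assertion 2.

*Step 3: The meshes.* Let $N:=\lceil30/h\rceil$ and

$$s_N(x):=\max_{1\le l\le N}x\cdot\big(\cos(2\pi l/N),\sin(2\pi l/N)\big).$$

For $\tau$ near $s_*$, partition $[1,2\cos(\pi/N)]$ into intervals $I_i=[s_{i-1},s_i]$. One of them is $I_k=[\tau-h/4,\tau+h/4]$, and there are $\lceil2/h\rceil$ equal intervals on each side of it. The regular polygons $\{s_N=s_i\}$ and the rays through their vertices form trapezoids. We cut these along diagonals in a way that is invariant under rotation by $2\pi/N$. For small $h$, the resulting meshes satisfy the requirements of Section 4.

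The invariant members of $\mathcal V_h$ are exactly those that are piecewise affine functions of $s_N$. We have $|\nabla s_N|=1$, and the volume element for such functions is a constant multiple of $s\,ds$. By uniqueness, $u_h=u_h(1)$ is invariant.

Let $\bar s_i$ be the midpoint of $I_i$, and let $F_i$ be the mean of $s^2/2$ over $I_i$. The slopes $u_i'$ of $u_h$ are characterized by

$$\bar s_iS_\varepsilon(u_i')=C_h-F_i,\qquad\sum_i|I_i|u_i'=0,$$

with a constant $C_h$. The continuous functions

$$\Psi_h(\tau):=\sum_i|I_i|\,S_\varepsilon^{-1}\big((F_k-F_i)/\bar s_i\big)$$

converge pointwise to $\Psi$. They therefore have zeros $\tau_h\to s_*$. We choose $\tau=\tau_h$. Then $C_h=F_k$, so that $u_k'=0$.

*Step 4: The discrete adjoint.* Put $A_i:=S_\varepsilon'(u_i')$. Then $A_k=\varepsilon^{p-2}$. Since $|F_i-F_k|\ge|\bar s_i-\tau_h|$, we have

$$A_i\ge|S_\varepsilon(u_i')|^\theta\gtrsim|s-\tau_h|^\theta\qquad\text{for }s\in I_i,\ i\ne k.$$

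Consider the step function equal to $1/(\bar s_iA_i)$ on $I_i$ for $i\neq k$, and zero elsewhere. It converges a.e. to $\rho'$, and by this bound also in $L^1(1,2)$.

The bilinear form in (5.1b) is positive definite even if $\varepsilon=0$, because both sides of the flat ring touch $\partial\Omega_h$. Thus $z_h$ is unique and invariant. Its slopes satisfy $\bar s_iA_iz_i'=c_h-\Gamma_i$ with a constant $c_h$. Here $\Gamma_i$ is the mean over $I_i$ of $\int_1^srg_h(r)\,dr$, and $g_h(r)$ is the mean of $u_h-u_d$ over $\{s_N=r\}$. Since $u_h\to u$ uniformly, the step function with values $\Gamma_i$ converges uniformly to $-\zeta'(\rho)$.

The constant $c_h$ and the increment $d_h:=z_h(s_k)-z_h(s_{k-1})$ solve

$$\frac{2\varepsilon^{p-2}}h\,\tau_hd_h=c_h-\Gamma_k,\qquad d_h+\sum_{i\ne k}|I_i|\frac{c_h-\Gamma_i}{\bar s_iA_i}=0.$$

As $\int_0^{\rho_2}\zeta'=B$, the limiting system is

$$\kappa s_*d_0=c_0-\kappa s_*B,\qquad d_0+\rho_2c_0+B=0.$$

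It is nonsingular, with solution $c_0=0$, $d_0=-B$. Hence the slopes of $z_h$ outside $I_k$ converge to $\zeta'(\rho)\rho'$ in $L^1$. The discrete adjoints thus approximate the discontinuous function $\zeta(\rho)$ instead of $z$. Integrating the slopes from the two ends of the interval and using $\zeta\ge0$, we find that all nodal values of $z_h$ are at least $-\alpha/2$ for small $h$.

*Step 5: Local minimality.* Since $z_h\ge-\alpha/2$, relation (5.1c) holds with $q_h\equiv1$. By the inverse function theorem, the discrete state is locally a $C^1$ function of the finitely many loads $(q,\varphi_i)$, where the $\varphi_i$ are the nodal basis functions. For fixed $h$ and admissible $q\to1$, we conclude that

$$j_h(q)-j_h(1)\ge(z_h+\alpha,q-1)+o(\|q-1\|_1)\ge\frac\alpha2\|q-1\|_1+o(\|q-1\|_1).$$

This proves assertion 1. □

If one control bound vanishes, no choice of $\varepsilon>0$ excludes spurious minimizers, even on uniform meshes of a square.

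**Proposition 8.2.** *Let $p>2$, let $\Omega\subset\mathbb R^2$ be a convex polygon with quasi-uniform nonobtuse meshes, and let $q_a=0<q_b$. There is a smooth $u_d$ such that $q=0$ is neither stationary nor a local minimizer for (P), but is a strict local minimizer of (P$_h$) for all small $h$ and all $\varepsilon>0$.*

*Proof.* For $x_0\notin\overline\Omega$, the function $w:=|x-x_0|^\theta$ is $p$-harmonic in $\Omega$ and satisfies $\Delta w>0$. For large $M$, the function

$$v:=\min\{w,M\operatorname{dist}(\cdot,\partial\Omega)\}\in W_0^{1,p}(\Omega)$$

equals $w$ on some ball. Take a nonzero smooth $\varphi\ge0$ with compact support in that ball. Then $(\Delta\varphi,v)>0$.

As a minimum of finitely many $p$-harmonic functions, $v$ satisfies $-\operatorname{div}S(\nabla v)\ge0$. Nonnegative bounded functions are dense in the positive cone of $W^{-1,p'}(\Omega)$, and the solution operator is continuous on this space. So there are a bounded $g\ge0$ and $\delta>0$ such that $u_d:=\Delta\varphi-\delta$ satisfies $(u_d,u(g))>0$. By homogeneity,

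$$j(tg)-j(0)=-t^\nu(u_d,u(g))+O(t^{2\nu})<0$$

for small $t>0$. Also, (3.2a) fails at $q=0$, since $K=\Omega$ and $u_d\ne0$.

The discrete adjoint at $q=0$ is $z_h=\varepsilon^{2-p}Z_h$. Here $Z_h$ is the Ritz projection of $\varphi+\delta v_0$, where $v_0\in H_0^1(\Omega)$ solves $-\Delta v_0=1$. By uniform convergence, for small $h$, $Z_h$ is positive at all nodes whose patch meets $\operatorname{supp}\varphi$. At the other interior nodes, $(\nabla Z_h,\nabla\varphi_i)=\delta\int\varphi_i>0$. On a nonobtuse mesh, $Z_h$ cannot attain its minimum at such a node. Hence $z_h(x_i)>0$ at every interior node $x_i$.

For admissible $q$, the loads $b_i:=(q,\varphi_i)$ are nonnegative, and

$$j_h(q)-j_h(0)=\sum_iz_h(x_i)b_i+o(|b|)+\frac\alpha2\|q\|_2^2.$$

This is positive for small $q\neq0$. □
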